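\documentclass{article}

\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}

\newtheorem{theorem}{Theorem}

\title{A Short Proof of Exponential Bayes Factor Consistency for
Disjunct Support Spike and Slab Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In regression, one often wants to select only those variables whose
coefficients exceed a given magnitude. The disjunct support spike and slab
priors of \citet{andrade2019} were designed for this task. Their main theorem
states that the log Bayes factor of the true model against any other model,
divided by the sample size, converges in probability to a positive constant.
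The original argument rests on a Laplace approximation and on the asymptotics
of maximum likelihood estimates, and it bounds the Bayes factor from below only.
We give an elementary proof of the complete statement. Once the noise variance
is integrated out, it suffices to control the relative error of the empirical
squared loss, and this error vanishes uniformly over all coefficient vectors by
the law of large numbers for a single matrix. The proof also gives almost sure
convergence and the value of the constant.
\end{abstract}

\section{Introduction}

A regression coefficient can differ from zero and still be too small to matter.
For this quasi-sparse setting, \citet{andrade2019} fix a threshold $\delta$,
confine the spike prior to $|\beta_j| \leq \delta$, and confine the slab prior
to $|\beta_j| \geq \delta$. Their Theorem 1 justifies this choice: the Bayes
factor of the true model against any competitor has a positive exponential
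growth rate.\footnote{All references to that work are to its arXiv version.}

A proof has to deal with two difficulties. First, a wrong model excludes the
true coefficient vector, so the usual Laplace approximation does not apply to
it. Second, the parameter space is not compact, and the average log-likelihood
does not converge uniformly on it.

Here we show that both difficulties disappear if the noise variance is
integrated out before any limit is taken. What remains of the likelihood is a
power of a quadratic function $q_n$ of the coefficients, which converges
pointwise to the mean squared error (MSE) of prediction $q$. The difference
$q_n - q$ is in general unbounded, but the \emph{ratio} $q_n/q$ tends to one
uniformly on the whole space, and only the ratio matters for the growth rate.
One pair of inequalities then covers the true model and the wrong models alike.

We discuss earlier proofs, and the origin of the ideas we use, in
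Section~\ref{sec:related}. Section~\ref{sec:model} recalls the priors,
Section~\ref{sec:bf} contains the theorem and its proof, and
Section~\ref{sec:conclusions} concludes.

\section{Related work} \label{sec:related}

The closest work is the proof in \citep{andrade2019}, which has three parts:
\begin{itemize}
\item The marginal likelihood of the true model is expanded by the Laplace
approximation of \citet{kass1990}. This requires Laplace regularity, smoothness
of the prior, consistency of the maximum likelihood estimate, and convergence of
the Hessian.
\item The marginal likelihood of a wrong model is bounded above by its maximized
likelihood. The passage to the limit in this maximum, which is taken over a
non-compact set, is not spelled out.
\item A separate lemma shows that the expected log-likelihood has a unique
maximizer.
\end{itemize}
The outcome is a lower bound on the Bayes factor. The existence of the limit,
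which the theorem also asserts, needs a matching upper bound. As an alternative
route, the authors point to \citep{walker1969,johnson2010}, whose regularity
conditions would then have to be verified.

Another route is the general theory of possibly misspecified Bayesian models
\citep{berk1966,walker2004,shalizi2009}. In particular,
\citet[Theorem 2]{chatterjee2017} identify the almost sure limit of the
normalized log Bayes factor as a difference of minimal Kullback--Leibler
divergence rates, under six assumptions taken from \citep{shalizi2009}. One of
these asks for uniform convergence of the average log-likelihood ratio on sets
whose complements have exponentially small prior mass. This is an obstacle
here: the slab has polynomial tails, so such sets must contain exponentially
large coefficients. \citet{miller2021} gives convenient conditions for
posterior concentration and for the Laplace approximation. The latter assumes a
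prior density that is positive and continuous at the limiting optimum, which
fails for the wrong models considered here.

Our proof invokes none of these results, but each of its ingredients has a
history. Integrating out a conjugate variance is standard, for example in
consistency proofs for $g$-priors \citep{fernandez2001}, and
\citet[Section 5.3]{andrade2019} use the same conjugacy in their Gibbs sampler.
The principle that the exponential rate of a marginal likelihood is determined
by the best point in the support of the prior is classical
\citep{schwarz1962,berk1966}; our bounds follow the textbook proof that $L^k$
norms converge to the $L^\infty$ norm. Approximating a least squares loss in
relative error, for all coefficient vectors at once, is the idea behind subspace
embeddings in numerical linear algebra \citep{sarlos2006,woodruff2014}. Our
contribution is to combine the three, which removes the need for any local
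expansion, compactness argument for the likelihood, or tail bound for the prior.

\section{Disjunct support priors} \label{sec:model}

We recall the model of \citet{andrade2019}. Fix the number of covariates $d$ and
a threshold $\delta \geq 0$. The model that selects the variables
$A \subseteq \{1,\ldots,d\}$ is
\begin{align*}
y \mid \bx, \bb, \sigma_r^2 &\sim N(\bx^T \bb, \sigma_r^2) \, , \\
\sigma_r^2 &\sim \text{Inv-}\chi^2(\nu_r, \eta_r^2) \, , \qquad
\sigma_1^2 \sim \text{Inv-}\chi^2(\nu_1, \eta_1^2) \, , \\
\beta_j \mid \sigma_1^2 &\sim
\begin{cases}
N(0,\sigma_1^2) \text{ truncated to } |\beta_j| \geq \delta
  & \text{if } j \in A \, , \\
N(0,\sigma_0^2) \text{ truncated to } |\beta_j| \leq \delta
  & \text{if } j \notin A \, .
\end{cases}
\end{align*}
The coefficients are independent given $\sigma_1^2$, and $\sigma_r^2$ is
independent of $(\bb,\sigma_1^2)$. The hyper-parameters
$\nu_r,\eta_r^2,\nu_1,\eta_1^2,\sigma_0^2$ are positive constants shared by all
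models. For $\delta = 0$, the spike is the point mass at zero. The density of
$\text{Inv-}\chi^2(\nu,\eta^2)$ at $v>0$ is proportional to
$v^{-\nu/2-1} e^{-\nu\eta^2/(2v)}$.

Let $\pi_A$ be the marginal prior of $\bb$ under model $A$. Its support is the
closed set
\begin{align*}
B_A := \big\{ \bb \in \mathbb{R}^d \; : \;
|\beta_j| \geq \delta \text{ for } j \in A, \;\;
|\beta_j| \leq \delta \text{ for } j \notin A \big\} \, .
\end{align*}
That is, $\pi_A(B_A) = 1$, and $\pi_A(U) > 0$ for every open set $U$ that meets
$B_A$. Indeed, both properties hold for the product prior given $\sigma_1^2$,
and they are preserved by averaging over $\sigma_1^2$. We will use nothing else
about $\pi_A$.

\section{Asymptotic Bayes factors} \label{sec:bf}

Let the observations $(\bx_i,y_i)$ be independent and identically distributed,
with
\begin{align*}
y_i = \bx_i^T \bb_t + \epsilon_i \, , \qquad
\epsilon_i \mid \bx_i \sim N(0,\sigma_{r,t}^2) \, ,
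\end{align*}
for true parameters $\bb_t$ and $\sigma_{r,t}^2 > 0$. Write
$X_n := (\bx_1,\ldots,\bx_n)$ and $\by_n := (y_1,\ldots,y_n)$, and let
$S := \{ j : |\beta_{j,t}| > \delta \}$ be the true model. We assume that
$C := \E[\bx_1 \bx_1^T]$ is finite and positive definite. This holds whenever
the covariates have a finite, non-degenerate covariance matrix, as in
\citep{andrade2019}.

\begin{theorem} \label{thm:main}
Suppose that $\bb_t$ is not a boundary point of $B_S$. Then, for every
$S' \neq S$, almost surely, and hence also in probability,
\begin{align*}
\frac{1}{n} \log \frac{p(\by_n | X_n, S)}{p(\by_n | X_n, S')}
\; \longrightarrow \;
c := \frac{1}{2} \log \bigg( 1 + \min_{\bb \in B_{S'}}
\frac{(\bb - \bb_t)^T C (\bb - \bb_t)}{\sigma_{r,t}^2} \bigg) \, ,
\end{align*}
and $c > 0$.
\end{theorem}

In words, $e^{2c}$ is the factor by which the best attainable MSE increases when
the coefficients are forced into $B_{S'}$.

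\begin{proof}
Put $k := (n+\nu_r)/2$, and define the positive functions
\begin{align*}
q_n(\bb) &:= \frac{1}{n} \Big( \nu_r \eta_r^2
  + \sum_{i=1}^n (y_i - \bx_i^T \bb)^2 \Big) \, , \\
q(\bb) &:= \sigma_{r,t}^2 + (\bb - \bb_t)^T C (\bb - \bb_t) \, .
\end{align*}
For any model $A$, let $m_A > 0$ be the minimum of $q$ on the closed set $B_A$.
It is attained, because $q$ is continuous and tends to infinity with $\|\bb\|$.

\paragraph{Integrating out the noise variance}
With $v = \sigma_r^2$, the likelihood times the prior density of $v$ equals
$v^{-k-1} e^{-n q_n(\bb)/(2v)}$, up to a factor free of $v$, $\bb$ and $A$.
Since $\int_0^\infty v^{-k-1} e^{-b/v} dv = \Gamma(k) b^{-k}$ for $b>0$, we get
\begin{align} \label{eq:marginal}
p(\by_n | X_n, A) = K_n \int q_n^{-k} \, d\pi_A \, ,
\end{align}
where $K_n > 0$ is the same for all models.

\paragraph{Uniform bound on $q_n/q$}
Consider the column vectors $\bw_i := (\epsilon_i, \bx_i)$,
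$\bu := (1, \bb_t - \bb)$ and $\mathbf{e} := (1,\mathbf{0})$ in
$\mathbb{R}^{d+1}$. Since $y_i - \bx_i^T\bb = \bu^T \bw_i$, we have
$q_n(\bb) = \bu^T M_n \bu$ and $q(\bb) = \bu^T M \bu$, where
\begin{align*}
M_n := \frac{1}{n} \Big( \nu_r \eta_r^2 \, \mathbf{e}\mathbf{e}^T
  + \sum_{i=1}^n \bw_i \bw_i^T \Big) \, , \qquad
M := \E[\bw_1 \bw_1^T] =
\begin{pmatrix} \sigma_{r,t}^2 & \mathbf{0}^T \\ \mathbf{0} & C \end{pmatrix} .
\end{align*}
By the strong law of large numbers, $M_n \to M$ almost surely. From now on, fix
a data sequence for which this convergence holds. The smallest eigenvalue
$\lambda$ of $M$ is positive, so in terms of the operator norm,
\begin{align} \label{eq:ratio}
\sup_{\bb \in \mathbb{R}^d} \bigg| \frac{q_n(\bb)}{q(\bb)} - 1 \bigg|
= \sup_{\bb \in \mathbb{R}^d} \frac{|\bu^T (M_n - M) \bu|}{\bu^T M \bu}
\leq \frac{\|M_n - M\|}{\lambda} \; \longrightarrow \; 0 \, .
\end{align}

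\paragraph{Upper and lower bound for $p(\by_n | X_n, A)$}
Fix $\gamma > 1$. The open set $U := \{ \bb : q(\bb) < \gamma m_A \}$ meets
$B_A$, so $\pi_A(U) > 0$. By \eqref{eq:ratio}, for all large $n$ we have
$q/\gamma \leq q_n \leq \gamma q$ everywhere. Hence $q_n \leq \gamma^2 m_A$ on
$U$, and $q_n \geq m_A/\gamma$ on $B_A$, which gives
\begin{align*}
\pi_A(U) \, (\gamma^2 m_A)^{-k}
\; \leq \; \int q_n^{-k} \, d\pi_A
\; \leq \; (m_A/\gamma)^{-k} \, .
\end{align*}
Take logarithms and divide by $n$. Letting first $n \to \infty$, so that
$k/n \to 1/2$, and then $\gamma \downarrow 1$, we find that
$\frac{1}{n} \log \int q_n^{-k} d\pi_A \to -\frac{1}{2} \log m_A$. Applying this
to $A = S$ and $A = S'$ in \eqref{eq:marginal} yields
\begin{align} \label{eq:limit}
\frac{1}{n} \log \frac{p(\by_n | X_n, S)}{p(\by_n | X_n, S')}
\; \longrightarrow \; \frac{1}{2} \log \frac{m_{S'}}{m_S} \, .
\end{align}

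\paragraph{Positivity of the limit}
Since $\bb_t \in B_S$, we have $m_S = \sigma_{r,t}^2$, so the limit in
\eqref{eq:limit} is $c$. Choose an index $j$ on which $S$ and $S'$ disagree. If
$j \in S \setminus S'$, then $|\beta_{j,t}| > \delta$. If
$j \in S' \setminus S$, then $|\beta_{j,t}| < \delta$, because equality would
put $\bb_t$ on the boundary of $B_S$. In both cases $\bb_t \notin B_{S'}$. Thus
$m_{S'}$ is the value of $q$ at a point other than $\bb_t$, so
$m_{S'} > \sigma_{r,t}^2$ and $c > 0$.
\end{proof}

The proof also shows the role of each assumption. The boundary condition enters
only after \eqref{eq:limit}, and it cannot be dropped: if
$|\beta_{j,t}| = \delta$, then $\bb_t \in B_{S \cup \{j\}}$, and the limit for
$S' = S \cup \{j\}$ is zero. The distribution of the data enters only through
$M_n \to M$. Therefore the theorem remains true for non-normal or
heteroscedastic noise, as long as $\E[\epsilon_1 \bx_1] = \mathbf{0}$ and
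$\E[\epsilon_1^2] = \sigma_{r,t}^2$.

\section{Conclusions} \label{sec:conclusions}

We proved Theorem 1 of \citet{andrade2019} from a gamma integral, the law of
large numbers for one matrix, and a two-sided bound on an integral. The argument
is the same for every model, and it involves no estimator and no derivative. It
establishes that the limit exists, that the convergence is almost sure, and that
the limit is half the logarithm of a ratio of mean squared errors. In
particular, the growth rate of the Bayes factor depends on the spike and slab
priors only through the threshold $\delta$.

\end{document}
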